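# Data Heterogeneity Can Square the Cost of Generalization: Minimax Rates for Non-smooth Convex Learning from Full Local Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex Lipschitz learning on a Euclidean ball of arbitrary dimension. Each of $m$ workers holds $n$ samples and answers a query with a subgradient of its entire local empirical risk. When workers may have different distributions, we prove that the minimax excess risk after $T$ replies, over all randomized algorithms, is

$$\Theta\Big((mn)^{-1/2}+T^{-1/2}+\min\{T^{-1/4},(m^2T)^{-1/8}\}\Big).$$

The optimal statistical rate therefore takes $\Theta((mn)^2)$ replies. With identically distributed data, $\Theta(mn)$ replies suffice once $m$ exceeds a constant multiple of $\log\log(mn)$. For $n=1$ the replies are ordinary single-sample gradients, so this gives a quadratic statistical–computational gap for independent, non-identically distributed data. When $n$ exceeds a large multiple of $m$, heterogeneous learning also needs $\Omega((mn)^2)$ sequential rounds, however many queries run in parallel. Finally, for homogeneous data and every fixed $m$, we show that the minimax excess risk is of order $n^{-1/2}+T^{-(1-2^{-m})/2}$.

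## 1. Introduction

A distributed learner is limited both by the data its workers hold and by the number of gradients they send. With $N=mn$ samples, the best possible excess risk for convex Lipschitz losses is of order $1/\sqrt N$. About $N$ gradients bring the *training* error to this level, whether or not the workers share a distribution. How many are needed to bring the *population* error there?

Xie & Lei (2026) studied this question for asynchronous SGD (ASGD) through on-average model stability. For smooth losses, they obtained the optimal rate with $T\asymp mn$ updates even on heterogeneous data, and concluded that heterogeneity does little harm to generalization. For Lipschitz losses on homogeneous data, their guarantee uses $T\asymp m^3n^2$ updates. They did not treat losses that are non-smooth on data that are heterogeneous. Their upper bounds also leave open whether such long training is ever necessary.

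We settle both questions in the model where a worker returns the gradient of its full local empirical risk. All results concern convex Lipschitz losses on a ball, with no restriction on the dimension. Our contributions are as follows.

- We determine the minimax excess risk on heterogeneous data, up to absolute constants, for all $m,n,T$. Heterogeneity changes neither the optimal statistical rate nor the cost of minimizing the training error. Yet every algorithm needs order $N^2$ replies to attain that rate.

- We show that parallel queries cannot remove this cost when $n/m$ is large. Under a cyclic asynchronous schedule, the required number of updates is $\Theta(m^3n^2)$.

- For homogeneous data, we determine the exact exponent for every fixed $m$. With enough samples, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2-2/(2^m-1)})$ replies. This is $\varepsilon^{-4}$ for one worker, $\varepsilon^{-8/3}$ for two and $\varepsilon^{-16/7}$ for three.

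- We show that the linear cost returns on heterogeneous data if each worker can split its samples into about $\log\log N$ separately queried shards.

## 2. Related Work

### 2.1. Distributed and Asynchronous Optimization

Convergence of ASGD has been analyzed under cyclic and arbitrary delays (Agarwal & Duchi, 2011; Koloskova et al., 2022; Mishchenko et al., 2022). Lower bounds for workers with different objectives appear in Arjevani & Shamir (2015), Scaman et al. (2018) and Woodworth et al. (2020). Tyurin (2026) studies the gap in running time between homogeneous and heterogeneous asynchronous optimization. These bounds concern a given objective or an oracle with fresh noise. The obstruction we find comes from reusing a finite sample, and it persists after the training problem is solved to the target accuracy.

### 2.2. Stability and Generalization

Regularized empirical risk minimization is stable and statistically optimal (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). For Lipschitz losses, stability analyses of gradient methods reach the optimal rate in $N^2$ steps (Bassily et al., 2020; Lei & Ying, 2020). Overfitting lower bounds for particular methods were proved by Amir et al. (2021b), Schliserman et al. (2024) and Vansover-Hager et al. (2025).

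The closest result is that of Amir et al. (2021a). They show that any method seeing only the empirical risk of one dataset needs $\Omega(\varepsilon^{-4})$ queries, even with function values. This covers the case $m=1$ of our theorems. It does not apply once two parts of the data can be queried separately.

We borrow three ideas. From the overfitting literature above, we take the device of recording the sample in the iterate and steering the iterate into directions penalized only outside the sample. We use random rotations and chains of affine functions as in Nemirovski (1994) and Woodworth & Srebro (2016). Our algorithm is a form of iterative localization (Feldman et al., 2020), which is related to recursive regularization (Foster et al., 2019) and was applied to private heterogeneous learning by Gao et al. (2024).

## 3. Preliminaries

Let $\mathcal W$ be the unit ball of $\mathbb R^d$, and let $f(\cdot;z)$ be convex and $1$-Lipschitz on $\mathbb R^d$. Worker $j\in[m]$ holds a dataset $S_j$ of $n$ samples from $\mathcal D_j$. All $N=mn$ samples are independent, and $S$ denotes their collection. Write

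$$F_j(w)=\mathbb E_{z\sim\mathcal D_j}f(w;z),\qquad F=\frac1m\sum_{j=1}^mF_j,\qquad F_{S_j}(w)=\frac1n\sum_{z\in S_j}f(w;z),$$

and let $w^*$ minimize $F$ over $\mathcal W$. The data are *homogeneous* if all $\mathcal D_j$ coincide. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 3.1. Learning from Local Gradients

A query is a pair $(j,w)\in[m]\times\mathcal W$. Its reply is a subgradient of $F_{S_j}$ at $w$. An algorithm works in rounds and chooses the queries of each round from earlier replies and its own randomness. It finally outputs a point $\hat w\in\mathcal W$. No update rule is imposed. Sequential methods and asynchronous methods with a prescribed arrival order are special cases.

**Definition 3.1** (Minimax excess risk). Let

$$\mathcal E_{\rm het}(m,n,T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\mathcal D_1,\dots,\mathcal D_m}\mathbb E[F(\hat w)-F(w^*)],$$

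where algorithms make at most $T$ queries. Define $\mathcal E_{\rm hom}$ in the same way with homogeneous data.

### 3.2. Generalization via Localization

All our upper bounds come from one method.

**Algorithm 1** (Localization over workers).

**Input:** $\varepsilon>0$, a number of stages $L$ with $2^L\le T$, and group sizes $k_1,\dots,k_L\ge1$ with $k:=\sum_sk_s\le m$.

**Initialization:** Set $w_0=0$ and

$$r=\frac{23}{\varepsilon\sqrt T},\qquad d_s=2^{-3s/2}r^{2^s-1},\qquad \lambda_s=\frac{2^{-s}\varepsilon}{d_{s-1}^2}.$$

**For** $s=1,\dots,L$:

1. Choose $k_s$ previously unused workers uniformly at random. Let $\widehat F_s$ be the average of their empirical risks.
2. Starting at $w_{s-1}$, run $\lfloor2^{-s}T\rfloor$ steps of projected SGD on $\widehat F_s(w)+\frac{\lambda_s}2\|w-w_{s-1}\|^2$. Step $t$ has size $1/(\lambda_st)$ and queries a uniformly random member of the group.
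3. Let $w_s$ be the last iterate.

**Output:** $w_L$.

**Lemma 3.2.** *Algorithm 1 satisfies*

$$\mathbb E[F(w_L)-F(w^*)]\le\frac\varepsilon2+\frac8\varepsilon\sum_{s=1}^L4^{-s}r^{2^s-2}\Big(\frac2{N_s}+\frac{b_s^2}2\Big)+r^{2^L-1}.\tag{3.1}$$

*In general one may take $N_s=k_s$, $b_1=0$ and $b_s=2k/m$ for $s\ge2$. If the data are homogeneous, or if $L=1$ and $k_1=m$, one may take $N_s=k_sn$ and $b_s=0$.*

## 4. Generalization for Heterogeneous Data

Upper bounds are proved in Appendix B. The lower bounds of this section are proved in Appendix C.

### 4.1. Excess Risk Analysis

**Theorem 4.1** (Excess risk: heterogeneous data). *For all $m,n,T\ge1$,*

$$\mathcal E_{\rm het}(m,n,T)\asymp\frac1{\sqrt{mn}}+\frac1{\sqrt T}+\min\Big\{\frac1{T^{1/4}},\frac1{(m^2T)^{1/8}}\Big\}.$$

*In particular, for every sufficiently large constant $C$, excess risk $C/\sqrt N$ requires and is attained with $\Theta_C(N^2)$ replies.*

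*Remark 4.2* (Single-sample gradients). When $n=1$, the algorithm may query the gradient of any individual sample. Theorem 4.1 then gives the rate

$$\max\{T^{-1/2},\ (N^2T)^{-1/8},\ N^{-1/2}\}.$$

On i.i.d. samples, one pass of SGD attains $N^{-1/2}$. On samples that are only independent, the best guarantee with $O(N)$ gradients is $N^{-3/8}$, although $N^{-1/2}$ remains statistically attainable. To our knowledge, no such gap was known for convex Lipschitz learning with unrestricted access to single-sample gradients.

*Remark 4.3* (Novelty). Instability alone does not imply poor generalization, so the proof must produce an actual loss in population risk. In our instance, one useful direction is revealed only at points built from the replies of many workers. Each reply that reveals it also carries a spurious direction labelled by those workers' datasets. A worker penalizes these directions on fresh samples from its own distribution, but never on its training samples. The other workers do not penalize them at all, so no worker can serve as a validation set. The algorithm can only average the spurious directions away.

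### 4.2. Rounds and Delays

**Theorem 4.4** (Parallel queries). *Fix $m,n,R,T$. In sufficiently high dimension, every algorithm making at most $T$ queries in at most $R$ rounds has, on some heterogeneous instance,*

$$\mathbb E[F(\hat w)-F(w^*)]\gtrsim\min\{R^{-1/4},\,1/m\}.$$

*Remark 4.5* (Comparison). Fix a large constant $C$ and suppose $n\ge C'm$, where $C'$ is sufficiently large in terms of $C$. Excess risk $C/\sqrt N$ then requires $\Omega_C(N^2)$ rounds.

In the cyclic architecture, workers reply in turn and each receives its next query upon replying. A run of $T$ updates then fits into $\lceil T/m\rceil$ rounds, so $\Omega_C(m^3n^2)$ updates are necessary. This many also suffice, since each query of Algorithm 1 can be served within $2m$ updates.

The count is the one used by Xie & Lei (2026, Theorem 5.4) for Lipschitz losses. Their theorem concerns homogeneous data and single-sample gradients, so our lower bound does not apply to their setting.

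## 5. Generalization for Homogeneous Data

With a common distribution, an unused worker can detect and correct the overfitting caused by earlier workers. The next theorem measures what each additional worker is worth. Its lower bound is proved in Appendix D.

**Theorem 5.1** (Excess risk: homogeneous data). *For all $m,n,T$ and every $L\in[m]$,*

$$\frac1{\sqrt{mn}}+\frac1{\sqrt T}+\frac{T^{-(1-2^{-m})/2}}{(m+1)^m}\ \lesssim\ \mathcal E_{\rm hom}(m,n,T)\ \lesssim\ \frac1{\sqrt{(m-L+1)n}}+T^{-(1-2^{-L})/2}.$$

Taking $L=m$ and $L=\lceil\log_2\log_2T\rceil$ gives the two cases below.

**Corollary 5.2.**

- *(Fixed $m$). Up to constants depending only on $m$, the minimax excess risk is $n^{-1/2}+T^{-(1-2^{-m})/2}$.*
- *(Many workers). If $T\ge4$ and $m\ge2\lceil\log_2\log_2T\rceil$, then $\mathcal E_{\rm hom}\asymp(mn)^{-1/2}+T^{-1/2}$.*

*Remark 5.3* (Illustration). Each stage of Algorithm 1 roughly squares the distance to a good model, but uses up at least one worker. The lower bound shows that interleaving or revisiting workers cannot improve the exponent. The resulting $\log\log$ threshold resembles the one for batched bandits (Perchet et al., 2016).

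*Table 1.* Number of gradients for excess risk $O(1/\sqrt N)$ on convex Lipschitz losses.

| Reference | Data and regime | Reply | Gradients |
|---|---|---|---|
| One-pass SGD | Homogeneous | One sample | $\Theta(N)$ |
| Xie & Lei (2026) | Homogeneous, balanced ASGD, $m\le n$ | One sample | $O(m^3n^2)$ |
| Amir et al. (2021a) | $m=1$ | Full batch | $\Theta(N^2)$ |
| Thm. 4.1 | Heterogeneous | Local batch | $\Theta(N^2)$ |
| Rem. 4.5 | Heterogeneous, cyclic, $n\ge C'm$ | Local batch | $\Theta(m^3n^2)$ |
| Cor. 5.2 | Homogeneous, fixed $m$ | Local batch | $\Theta(N^{1+1/(2^m-1)})$ |
| Cor. 5.2 | Homogeneous, $m\ge2\lceil\log_2\log_2N\rceil$ | Local batch | $\Theta(N)$ |

## 6. Extension to Sharded Data

The heterogeneous lower bound relies on each reply using all of a worker's data. Holding some data back weakens the obstruction very quickly.

**Theorem 6.1** (Sharded data). *Let $L\in[n]$. Suppose each worker may split its dataset into $L$ shards and return the gradient of a requested shard. Then, for arbitrary $\mathcal D_1,\dots,\mathcal D_m$, some algorithm with $T$ replies has excess risk*

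$$O\Big(\big(m(n-L+1)\big)^{-1/2}+T^{-(1-2^{-L})/2}\Big).$$

*The same bound holds with single-sample gradients.*

Thus $O(N)$ replies suffice when $N\ge4$ and $n\ge2\lceil\log_2\log_2N\rceil$. The theorem also shows that, with single-sample gradients, the fully quadratic gap of Remark 4.2 is specific to $n=1$.

## 7. Conclusion

For non-smooth convex learning from full local gradients, heterogeneity can raise the cost of optimal generalization from $N$ to $N^2$ replies. The long training schedules suggested by stability analysis are therefore necessary in this setting, for every algorithm.

Our lower bounds use very large dimensions, at least exponential in $N$, and replies that contain only gradients. Open questions include the rates in moderate dimension, the rates for Hölder continuous gradients, and the exact single-sample complexity for fixed $n\ge2$.

## Appendix Overview

- **Appendix A** reduces arbitrary algorithms to runs that stay in the span of their replies.
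- **Appendix B** proves all upper bounds.
- **Appendices C and D** prove the heterogeneous and homogeneous lower bounds.

## A. Notations and Basic Lemmas

A *polyhedral loss* $\phi(x;z)$ on $\mathbb R^D$ has a finite sample space and is a finite sum of maxima of finitely many affine *pieces*. Each piece has an index $i$. Its slope, and whether it is available in its maximum, may depend on $z$. Let $G$ bound the sum, over the maxima, of the largest slope norm.

Given offsets $o_i\in[0,\kappa]$ that do not depend on $z$, let $\phi_o$ be the loss with $o_i$ added to piece $i$. Let $\Phi$ be its population risk.

A *span run* is a sequence of rounds of queries to $\phi_o$, followed by an output, with two properties.

- Each query point, and the output, lies in the unit ball and in the span of the replies from earlier rounds.
- At each query $(j,x)$ and for each $z\in S_j$, every maximum has a unique maximizer, called its *winner*.

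We always compute piece values without offsets. In these terms, no available piece exceeds the winner by more than $\kappa$.

**Lemma A.1.** *Fix a polyhedral loss, distributions $\mathcal D_j$ and $\kappa,\Delta>0$. Suppose that, with probability at least $3/4$ over $S$, every span run with at most $T$ queries and $R$ rounds has excess risk at least $\Delta$, for all offsets. Then, for all large $d$, every algorithm with these budgets has expected excess risk at least $\Delta/(4G)$ on some $1$-Lipschitz instance with the same distributions.*

*Proof.* Draw the offsets independently and uniformly from $[0,\kappa]$. Draw a uniformly random isometry $U:\mathbb R^D\to\mathbb R^d$, and set $f(w;z)=\phi_o(U^\top w;z)/G$. Fix $S$ and the algorithm's random seed.

Consider the vectors obtained by choosing one slope from each maximum for each $z\in S_j$, summing, and averaging over $S_j$. Over all $j$ they form a finite set $\mathcal G$ that does not depend on $d$, $U$ or $o$.

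For each sequence $\mathbf g$ of at most $T$ elements of $\mathcal G$, consider the next queries, or the output, that the algorithm would produce after the replies $U\mathbf g/G$. The total number of these *candidate* points $w$ is bounded independently of $d$. Each is independent of $o$ and depends on $U$ only through its restriction to $\operatorname{span}\mathbf g$.

Let $x$ be the projection of $U^\top w$ onto $\operatorname{span}\mathbf g$. Given the restriction, $U$ is a uniformly random isometry between the two orthogonal complements. Hence

$$\mathbb E\|U^\top w-x\|^2\le D/(d-T).$$

Given $U$, two distinct pieces of $\phi_o(\cdot;z)$ have values within $2G\xi$ of each other at $x$ with probability at most $4G\xi/\kappa$.

Choose $\xi\le\Delta/(2G)$ small and then $d$ large. By union bounds, with probability at least $3/4$ every candidate has $\|U^\top w-x\|\le\xi$ and no such near-tie occurs. On this event the winners at $U^\top w$ and at $x$ are unique and agree. By induction on the rounds, the actual queries are candidates and their projections form a span run.

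With probability at least $9/16$, the output therefore has excess risk at least $(\Delta-G\xi)/G\ge\Delta/(2G)$. Excess risk is nonnegative, so averaging gives a fixed pair $(U,o)$ with the claimed bound. ∎

**Lemma A.2.** $\mathcal E_{\rm het}\ge\mathcal E_{\rm hom}\gtrsim T^{-1/2}+N^{-1/2}$.

*Proof.* Both terms are classical. For the first, apply Lemma A.1 to $\phi(x)=\max_{s\le T+1}x_s$. The output of a span run has a zero coordinate, whereas the minimum is at most $-(T+1)^{-1/2}+\kappa$.

For the second, take $d=1$ and $f(w;z)=zw$, where $z\in\{\pm1\}$ has mean $\pm a$ and $a=1/(4\sqrt N)$. By Pinsker's inequality, the two laws of $S$ are within total variation $1/2$. The excess risks are $a(1\pm\hat w)$, so their expectations sum to at least $a$. ∎

## B. Proofs of the Upper Bounds

### B.1. Proof of Lemma 3.2

Let $p_s$ be the exact minimizer over $\mathcal W$ in stage $s$, and put $p_0=w^*$.

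**First, we bound the optimization error.** Write $\lambda=\lambda_s$ and $c=w_{s-1}$. Before projection, an SGD step with reply $g_t$ sends $y_t-c$ to $(1-1/t)(y_t-c)-g_t/(\lambda t)$. Hence $\|y_t-c\|\le1/\lambda$ throughout, and the stochastic gradients have norm at most $2$.

By strong convexity, $a_t=\mathbb E\|y_t-p_s\|^2$ satisfies

$$a_{t+1}\le(1-2/t)a_t+4/(\lambda t)^2.$$

Induction gives $a_{t+1}\le4/(\lambda^2t)$. Since $\lfloor2^{-s}T\rfloor\ge2^{-s-1}T$ and $2^{9/2}<23$,

$$\mathbb E\|w_s-p_s\|^2\le\frac{2^{s+3}}{\lambda_s^2T}\le d_s^2.\tag{B.1}$$

Also $\|w_0-p_0\|\le1=d_0$.

**Second, we bound the generalization error of $p_s$.** Condition on the earlier stages, and let $F^{(s)}$ be the average of $F_j$ over the workers still unused. Their datasets are independent of the past. Therefore $\mathbb E\widehat F_s(p_{s-1})=F^{(s)}(p_{s-1})$. We claim that

$$\mathbb E[F^{(s)}(p_s)-\widehat F_s(p_s)]\le2/(\lambda_sN_s).\tag{B.2}$$

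If an objective is an average of $K$ convex $1$-Lipschitz terms plus a $\lambda$-strongly convex regularizer, replacing one term moves its minimizer by at most $2/(\lambda K)$. In the two special cases of the lemma, $F^{(s)}$ is the population risk of the selected group. Replacing single samples by independent copies then proves (B.2) with $N_s=k_sn$.

In general, let $J$ be the selected group, $p(J)$ its minimizer and $j$ a uniform member of $J$. Replacing all of $S_j$ by an independent copy gives

$$\mathbb EF_j(p(J))\le\mathbb E\widehat F_s(p_s)+2/(\lambda_sk_s).$$

If there are unused workers outside $J$, let $j'$ be a uniform one and put $J'=(J\setminus\{j\})\cup\{j'\}$. The pair $(J',j')$ has the law of $(J,j)$, so

$$\mathbb EF_{j'}(p(J))=\mathbb EF_{S_{j'}}(p(J))\le\mathbb EF_{S_{j'}}(p(J'))+\frac2{\lambda_sk_s}=\mathbb E\widehat F_s(p_s)+\frac2{\lambda_sk_s}.$$

A convex combination of the two bounds proves (B.2) with $N_s=k_s$.

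**Third, we sum over stages.** Strong convexity gives

$$\widehat F_s(p_s)-\widehat F_s(p_{s-1})\le\frac{\lambda_s}2\|p_{s-1}-w_{s-1}\|^2-\frac{\lambda_s}2\|p_s-p_{s-1}\|^2.$$

The function $F-F^{(s)}$ vanishes when $s=1$ or the data are homogeneous. Otherwise it is $(2k/m)$-Lipschitz, since at most $k$ workers have been used. It is thus $b_s$-Lipschitz in every case. Using $b_sy-\lambda_sy^2/2\le b_s^2/(2\lambda_s)$ with (B.1) and (B.2), we obtain

$$\mathbb E[F(p_s)-F(p_{s-1})]\le2^{-s-1}\varepsilon+\frac1{\lambda_s}\Big(\frac2{N_s}+\frac{b_s^2}2\Big).$$

Now $1/\lambda_s=8\cdot4^{-s}r^{2^s-2}/\varepsilon$ and $\mathbb E[F(w_L)-F(p_L)]\le d_L$. Summing proves (3.1). ∎

### B.2. Upper Bound in Theorem 4.1

Excess risk never exceeds $2$, so in the rest of this appendix we may assume that $T$ exceeds an absolute constant.

If $T\ge m^2$, take $L=1$, $k_1=m$ and $\varepsilon=N^{-1/2}+T^{-1/4}$. Then (3.1) is $O(\varepsilon)$, as required.

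If $T<m^2$, put $\varepsilon_0=\max\{T^{-1/2},(m^2T)^{-1/8}\}$, so that $m^{-1/2}\le\varepsilon_0\le T^{-1/4}$. Take

$$K=\lfloor\varepsilon_0^{-2}\rfloor,\quad L=\lceil\log_2\log_2T\rceil,\quad k_s=1+\lfloor2^{-s}(K-L)\rfloor,\quad\varepsilon=46\varepsilon_0.$$

Then $L\le K/2$, $k\le K\le m$, $k_s\ge2^{-s-1}K$ and $r=1/(2\varepsilon_0\sqrt T)\le1/2$. Since $b_1=0$, (3.1) is at most a constant times

$$\varepsilon_0+\frac1{K\varepsilon_0}+\frac{K^2r^2}{m^2\varepsilon_0}+\frac1T\ \lesssim\ \varepsilon_0+\frac1{m^2T\varepsilon_0^7}\ \lesssim\ \varepsilon_0.\qquad∎$$

### B.3. Upper Bound in Theorem 5.1, and Theorem 6.1

We may assume $2^L\le T$. Otherwise replace $L$ by $\lfloor\log_2T\rfloor$, for which the computational term is already $O(T^{-1/2})$. Take

$$k_s=1+\lfloor2^{-s}(m-L)\rfloor\ge2^{-s}(m-L+1),$$

$$\varepsilon=23\max\{((m-L+1)n)^{-1/2},\ T^{-(1-2^{-L})/2}\}.$$

Then $r\le T^{-2^{-L-1}}\le1$, and each of the three terms of (3.1) is $O(\varepsilon)$.

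For Theorem 6.1, let stage $s$ use a fresh shard of $n_s=1+\lfloor2^{-s}(n-L)\rfloor$ samples from every worker. Each SGD step queries a uniform shard, or a uniform sample, of that stage. The proof of Lemma 3.2 applies with $F^{(s)}=F$, $N_s=mn_s$ and $b_s=0$. The calculation above, with $m$ and $n$ exchanged, completes the proof. ∎

## C. Lower Bounds for Heterogeneous Data

One construction proves both Theorems 4.1 and 4.4. For the two theorems respectively, set

$$Q=T,\quad\varepsilon=\tfrac1{12}\min\{T^{-1/4},(m^2T)^{-1/8}\};\qquad\qquad Q=R,\quad\varepsilon=\tfrac1{12}\min\{R^{-1/4},1/m\}.$$

We choose a large integer $M$, then a small $\delta>0$, and put $\kappa=\delta^3$. In this appendix $O(\cdot)$ may depend on every parameter except $\delta$. The term $o(1)$ can be made arbitrarily small by these choices.

### C.1. Construction

Worker $j$ draws $z=(j,y)$ with $y$ uniform in $[M]$. With probability at least $3/4$, every worker's samples are distinct. We work on this event and identify $S_j$ with an $n$-element subset of $[M]$.

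A *label* is a tuple $A=(A_1,\dots,A_m)$ in which each $A_j$ is empty or an $n$-element subset of $[M]$. It *covers* $j$ if $A_j\ne\emptyset$. It is *true* if $A_j=S_j$ for every covered $j$.

Take orthonormal vectors $v$, $u$, $h_j$, $t_{j,y}$ and $e_{A,s}$, where $j\in[m]$, $y\in[M]$, $A$ is a label and $s\in[T+1]$. Put $\bar h=\frac1m\sum_jh_j$ and $\theta=1/(20\varepsilon m)$. Define

$$q_{j,y}=\varepsilon v+h_j-\bar h+t_{j,y},\qquad\sigma_A(x)=\sum_{j:A_j\ne\emptyset}\Big(\sum_{y\in A_j}\langle t_{j,y},x\rangle-\theta\Big),$$

$$\ell_{A,s}(x)=\varepsilon\big(\langle v-u,x\rangle-\tfrac14\big)+\langle e_{A,s},x\rangle+\delta\sigma_A(x)-\delta^2s.$$

Let $V_{j,y}=\operatorname{span}\{e_{A,s}:A_j\ne\emptyset,\ y\notin A_j\}$. Let $P_{j,y}(x)$ be the maximum of $\langle a,x\rangle$ over $a$ in a finite $\frac12$-net of the unit sphere of $V_{j,y}$. It is at least half the norm of the projection of $x$ onto $V_{j,y}$. The loss is

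$$\phi(x;(j,y))=-\langle q_{j,y},x\rangle+\max\Big\{0,\max_{A,s}\ell_{A,s}(x)\Big\}+\max\{0,P_{j,y}(x)-\delta\}.$$

It is polyhedral with $G=5$. Write $\bar q_j=\frac1n\sum_{y\in S_j}q_{j,y}$.

### C.2. Structure of the Replies

Put $K=m/(100\varepsilon^2m+4)$ for Theorem 4.1, and $K=m$ for Theorem 4.4.

**Lemma C.1.** *In a span run, every reply of worker $j$ equals $-\bar q_j$ or $-\bar q_j+\nabla\ell_{A,s}$, where $A$ is true and covers at least $K$ workers. At most $Q$ distinct pairs $(A,s)$ occur.*

*Proof.* We use induction on the rounds. Let $\mathcal R$ be the set of pairs that occurred in earlier rounds. A query point has the form

$$x=\sum_jc_j\bar q_j+\sum_{p\in\mathcal R}\gamma_p\nabla\ell_p.$$

Put $\bar c=\frac1m\sum_jc_j$ and $\Gamma=\sum_p\gamma_p$. Reading off coordinates and using $\|x\|\le1$ gives

$$\sum_p\gamma_p^2\le1,\quad\sum_j(c_j-\bar c)^2\le1,\quad\langle u,x\rangle=-\varepsilon\Gamma,\quad\langle v-u,x\rangle=\varepsilon m\bar c+2\varepsilon\Gamma.\tag{C.1}$$

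The coordinate $\langle t_{j,y},x\rangle$ is zero for $y\notin S_j$. For $y\in S_j$ it equals $c_j'/n$, where $c'_j=c_j+O(\delta)$.

All labels in $\mathcal R$ are true, so $x\perp V_{j,y}$ for every $y\in S_j$. The zero piece therefore wins the last maximum. The middle maximum does not depend on the sample. If its winner is zero or belongs to $\mathcal R$, there is nothing to prove. Suppose it is a new pair $(A,s)$, so that $\langle e_{A,s},x\rangle=0$.

**First, many workers contribute to $x$.** Comparing the winner with $p\in\mathcal R$ gives $\gamma_p\le O(\delta)$, and hence $\Gamma\le O(\delta)$. Comparing it with zero and using (C.1) gives $\varepsilon m\bar c\ge\frac14-O(\delta)\ge\frac15$. Thus $\bar c\ge4\theta$.

Call $j$ *heavy* if $c_j\ge\bar c/2$. The heavy coefficients sum to at least $m\bar c/2$, while $\sum_jc_j^2\le1+m\bar c^2$. By Cauchy–Schwarz, the number of heavy workers is at least

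$$\frac{(m\bar c/2)^2}{1+m\bar c^2}\ge\frac m{100\varepsilon^2m+4}.$$

In the setting of Theorem 4.4 we have $\bar c\ge2$ and $|c_j-\bar c|\le1$, so every worker is heavy.

**Second, the label records their datasets.** Every label $A'$ has a position $s'$ with $(A',s')\notin\mathcal R$. Comparing the winner with that piece gives

$$\sigma_{A'}(x)\le\sigma_A(x)+O(\delta)<\sigma_A(x)+\theta/(2n).\tag{C.2}$$

A covered worker contributes $c'_j|A_j\cap S_j|/n-\theta$ to $\sigma_A(x)$. Applying (C.2) to the removal of $A_j$ shows that $c'_j>\theta/2$. If $A_j\ne S_j$, replacing it by $S_j$ would gain at least $c'_j/n$, contrary to (C.2). So $A$ is true.

If a heavy worker were uncovered, inserting $S_j$ would gain $c'_j-\theta\ge\theta/2$, again contrary to (C.2). So $A$ covers at least $K$ workers.

**Third, we count pairs.** Each query adds at most one pair, which gives the bound $T$. In the setting of Theorem 4.4, the label must be $(S_1,\dots,S_m)$. Since $\delta^2>\kappa$, a new winner must use the smallest position not yet in $\mathcal R$. Each round therefore adds at most one pair. ∎

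### C.3. Proofs of Theorems 4.1 and 4.4

The output $x$ has the representation above, with $|\mathcal R|\le Q$. The population average of $q_{j,y}$ is $\varepsilon v$ plus a vector of norm $(mM)^{-1/2}$. The comparator $x^\circ=(v+u)/\sqrt2$ thus has $\Phi(x^\circ)\le-\varepsilon/\sqrt2+o(1)$.

At $x$, bound the middle maximum from below by a piece outside $\mathcal R$. The terms in $v$ cancel, leaving

$$\Phi(x)-\Phi(x^\circ)\ge\varepsilon\Big(\frac1{\sqrt2}-\frac14-\langle u,x\rangle\Big)+\Pi-o(1),\tag{C.3}$$

where $\Pi\ge0$ is the population average of the last maximum. If $\langle u,x\rangle\le1/4$, the right side is at least $\varepsilon/5$.

Otherwise (C.1) gives $\|\gamma\|\ge1/(4\varepsilon\sqrt Q)$. Let $\gamma^{(j)}$ be the restriction of $\gamma$ to pairs whose label covers $j$. By Lemma C.1,

$$\sum_j\|\gamma^{(j)}\|\ge\frac{\sum_j\|\gamma^{(j)}\|^2}{\|\gamma\|}\ge K\|\gamma\|.$$

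A fresh $y$ lies outside $S_j$ with probability at least $1/2$, and then $P_{j,y}(x)\ge\|\gamma^{(j)}\|/2$. Hence

$$\Pi\ge\frac K{16m\varepsilon\sqrt Q}-\delta\ge\varepsilon-\delta.$$

For Theorem 4.1, the last step uses $1600\varepsilon^4m\sqrt T+64\varepsilon^2\sqrt T\le1$. For Theorem 4.4, it uses $16\varepsilon^2\sqrt R\le1$. Since $\langle u,x\rangle\le1$, the right side of (C.3) is again at least $\varepsilon/5$.

Lemma A.1 now gives expected excess risk at least $\varepsilon/100$. This proves Theorem 4.4. With Lemma A.2, it proves the lower bound of Theorem 4.1. The statement about $\Theta_C(N^2)$ replies follows because $m\le N$. ∎

## D. Lower Bound for Homogeneous Data

**Proof sketch.** Moving in the useful direction creates a spurious component. Only a worker whose data are absent from that component's label can correct it, and the correction creates a smaller component with a larger label. After $m$ levels, no worker is left to make the correction.

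Put

$$P=T+1,\quad H=(m+1)^m,\quad\Lambda=12H\sqrt P,\quad\lambda_k=\Lambda^{-1+2^{k-m}}\ \ (0\le k\le m),\quad\varepsilon=\lambda_0.$$

Then $\lambda_{k+1}=\Lambda\lambda_k^2$ and $\lambda_k\le\lambda_m=1$. By Lemma A.2, it suffices to prove $\mathcal E_{\rm hom}\gtrsim\varepsilon$. If $\Lambda\varepsilon<5$, then $\varepsilon\le T^{-1/2}$ and that lemma already gives this. So assume $\Lambda\varepsilon\ge5$.

We choose $M$ large and then $\zeta>0$ small. Put $\zeta_i=\zeta^{5^i}$ and $\kappa=\zeta_{m+1}$. Here $O(\cdot)$ may depend on every parameter except $\zeta$, and $o(1)$ can again be made arbitrarily small.

### D.1. Construction

All workers sample uniformly from $[M]$. We work on the event that the $N$ samples are distinct, which has probability at least $3/4$, and view $S$ and each $S_j$ as sets.

A *word* is a string whose symbols are the marker $\circ$ and nonempty subsets of $[M]$. It starts with a marker, has no two consecutive markers, and contains at most $m+1$ markers and at most $m+1$ sets. We use the following terms.

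- A word ending in a marker is a *gate*. A word ending in a set is a *family*.
- The *level* of a word $\mu$ is its number of markers, and $\cup\mu$ is the union of its sets.
- The *parent* $\pi(\mu)$ is the prefix before the last marker. It is either the empty string $\varnothing$, of level $0$, or a family of level at most $m$.

Take orthonormal vectors $u_\varnothing$, $t_{\mu,z}$ and $e_{\mu,s}$ for all words $\mu$ and all $z\in[M]$. Here $s\in[P]$ for families and $s=1$ for gates. Set $t_{\varnothing,z}=0$, and $u_\nu=P^{-1/2}\sum_se_{\nu,s}$ for each family $\nu$.

Let $\chi(b)=-2b+b^2/(2M)$. On $\{0,\dots,M\}$, its increments lie in $(-2,-1)$ and its second differences equal $1/M$. For a word $\mu$ containing $i\le m$ sets and a nonempty set $B$, define

$$\psi_\mu(B,x)=\sum_{z\in B}\langle t_{\mu,z},x\rangle+\zeta_i^2\chi(|B|),\qquad r_\mu(B,x)=-\zeta_i+\zeta_i^2\psi_\mu(B,x).$$

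Set $\rho_\mu=0$ for gates and $\rho_{\mu B}=\rho_\mu+r_\mu(B,\cdot)$ for families. If $\nu=\pi(\mu)$ has level $k$, define

$$\beta_\nu(x)=-\lambda_k\langle u_\nu,x\rangle-2\varepsilon\,\mathbb I_{[\nu\ne\varnothing]},$$

$$\ell_{\mu,s}(x;z)=\beta_\nu(x)+\langle t_{\nu,z},x\rangle+\big\langle e_{\mu,s}-\mathbb I_{[\mu\text{ is a gate}]}t_{\mu,z},\,x\big\rangle+\rho_\mu(x).$$

The loss is

$$\phi(x;z)=\max\{\ell_{\mu,s}(x;z):z\notin\cup\pi(\mu)\}.$$

It is polyhedral with $G=3$.

A word is *true* if its sets are pairwise disjoint and each is a union of local datasets. The empty string is also true, and all other words are *false*. A true word contains at most $m$ sets. Fix some $z_0\notin S$.

### D.2. Structure of the Replies

**Lemma D.1.** *In a span run, all samples of a queried worker have the same winner, and the word of that winner is true.*

*Proof.* Assume the statement for earlier rounds, and express the query point $x$ as a combination of earlier replies. Let $\gamma_{\mu,s}$ be the total coefficient of the replies with winner $(\mu,s)$, and put

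$$\Gamma_\nu=\sum_{\mu:\pi(\mu)=\nu}\ \sum_s\gamma_{\mu,s}.$$

Inspecting the slopes gives three facts.

**(a)** The $e$- and $t$-coordinates of false words vanish. For true $\mu$, the value $\langle t_{\mu,z},x\rangle$ is constant on each $S_j$ and vanishes unless $z\in S\setminus\cup\mu$.

**(b)** For a true gate, $\langle e_{\mu,1},x\rangle=\gamma_{\mu,1}$. For a true family of level $k$,

$$\langle e_{\mu,s},x\rangle=\gamma_{\mu,s}-\lambda_k\Gamma_\mu/\sqrt P.$$

Since $\|x\|\le1$, downward induction on the level shows that all $\gamma_{\mu,s}$ are $O(1)$.

**(c)** For true $\mu$ containing $i$ sets, $\sum_z\langle t_{\mu,z},x\rangle$ equals $\Gamma_\mu+O(\zeta_i^2)$ if $\mu$ is a family. It equals $-\gamma_{\mu,1}+O(\zeta_i^2)$ if $\mu$ is a gate.

Fix a sample $z$ of the queried worker. The pieces of the false word $\circ\{z_0\}$ are available and have value at least $-\varepsilon-O(\zeta)$. By (a), every piece with a false parent has value at most $-2\varepsilon$. The winner therefore has a true parent $\nu$.

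Suppose the winner's word is false. Write it as $\mu B\cdots$, where $\mu$ is its longest true prefix. Then $\pi(\mu)=\nu$, and all symbols after $\mu$ are sets. Let $i$ be the number of sets in $\mu$, and put

$$c=\beta_\nu(x)+\langle t_{\nu,z},x\rangle+\rho_\mu(x),\qquad\tau_y=\langle t_{\mu,y},x\rangle.$$

By (a), the winner's value is at most $c+r_\mu(B,x)\le c-2\zeta_i/3$. Hence every piece of $\mu$ has value at most $c-\zeta_i/2$.

**First, some worker has large $t_\mu$-coordinates.** If $\mu$ is a family, choose a position $s$ that has never won, which exists because $P>T$. By (b), $\lambda_k\Gamma_\mu/\sqrt P\ge\zeta_i/2$, where $k$ is the level of $\mu$. Thus $\Gamma_\mu\ge\zeta_i/2$. If $\mu$ is a gate, we instead get $\tau_z-\gamma_{\mu,1}\ge\zeta_i/2$.

In both cases, (a) and (c) give a dataset $S_{j^*}$ disjoint from $\cup\mu$ on which

$$\tau_y\ge\frac{\zeta_i}{3(N+1)}\ge3\zeta_i^2.$$

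In particular, $i\le m-1$.

**Second, $B$ nearly maximizes $\psi_\mu$.** For every nonempty $B'$, the string $\mu B'\{z_0\}$ is a false word with parent $\nu$. Its pieces have value at least $c+r_\mu(B',x)-2\zeta_i^5$. Comparing with the winner and using $\kappa\le\zeta_i^5$ gives

$$\psi_\mu(B',x)-\psi_\mu(B,x)\le3\zeta_i^3<\zeta_i^2/(2M).\tag{D.1}$$

**Third, $B$ is a union of datasets.** We apply (D.1) three times.

- Adding a missing element of $S_{j^*}$ would gain at least $\zeta_i^2$. So $S_{j^*}\subseteq B$, and the removals below leave $B$ nonempty.
- Removing an element outside $S\setminus\cup\mu$ would gain at least $\zeta_i^2$. So $B\subseteq S\setminus\cup\mu$.
- Suppose $y\in B$ and $y'\notin B$ belong to the same dataset. Since $\tau_y=\tau_{y'}$, the gains from removing $y$ and from adding $y'$ sum to $\zeta_i^2/M$. One of them would violate (D.1).

Thus $\mu B$ is true, contrary to the choice of $\mu$. So the winner's word is true.

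Finally, pieces with a true parent have the same availability and, by (a), the same value for all $z\in S_j$. Offsets do not depend on $z$ and winners are unique, so these samples share one winner. ∎

### D.3. Proof of the Lower Bound in Theorem 5.1

Let $x$ be the output of a span run. Facts (a)–(c) hold for it.

Let $\nu$ be a true family or $\varnothing$. For every $z\notin S$, the pieces of $\nu\circ\{z_0\}$ are available and have value $\beta_\nu(x)-O(\zeta)$. A fresh sample lies in $S$ with probability $N/M=o(1)$, so

$$\Phi(x)\ge\beta_\nu(x)-o(1).$$

On the other hand, $\Phi(u_\varnothing)\le-\varepsilon+\kappa$.

Suppose the excess risk of $x$ is less than $\varepsilon/2$. Then $\beta_\varnothing(x)\le-2\varepsilon/5$, and $\beta_\mu(x)\le0$ for every true family $\mu$. Using $\langle u_\varnothing,x\rangle=-\lambda_0\Gamma_\varnothing$ and (b), these inequalities become

$$-\Gamma_\varnothing\ge\frac{2\varepsilon}{5\lambda_0^2},\qquad-\Gamma_\mu\ge\frac{-\sum_s\gamma_{\mu,s}}{\lambda_k\sqrt P}-\frac{2\varepsilon}{\lambda_k^2}\quad\text{for }\mu\text{ of level }k.\tag{D.2}$$

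We show by induction that, for each $k\le m$, some true parent $\nu$ of level $k$ satisfies $-\Gamma_\nu\ge2\varepsilon/(5\lambda_k^2)$. The case $k=0$ is the first inequality of (D.2).

Suppose the claim holds for $\nu$ at level $k<m$. By (b), the gate $\nu\circ$ contributes at most $1$ to $-\Gamma_\nu$. Moreover,

$$\varepsilon/\lambda_k^2=\Lambda\varepsilon/\lambda_{k+1}\ge5.$$

A true family with parent $\nu$ is determined by assigning each worker to one of at most $m$ appended sets, or to none. There are therefore at most $H$ such families. One of them, say $\mu$, must satisfy

$$-\sum_s\gamma_{\mu,s}\ge\frac{\varepsilon}{5H\lambda_k^2}.$$

It has level $k+1$. By (D.2) and $\lambda_{k+1}=12H\sqrt P\,\lambda_k^2$,

$$-\Gamma_\mu\ge\Big(\frac{12}5-2\Big)\frac\varepsilon{\lambda_{k+1}^2}=\frac{2\varepsilon}{5\lambda_{k+1}^2}.$$

This completes the induction.

A true family $\nu$ of level $m$ contains $m$ disjoint nonempty unions of datasets, so $\cup\nu=S$. No piece with parent $\nu$ is then available to any training sample. Hence $\Gamma_\nu=0$, a contradiction.

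Every span run thus has excess risk at least $\varepsilon/2$. Lemma A.1 gives $\mathcal E_{\rm hom}\ge\varepsilon/24$, which completes the proof. ∎
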